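# THE SHAPE OF A PERIODIC SIGNAL WITH A DIFFUSING PHASE: THE THRESHOLD FOR PINSKER'S BOUND AND THE RISK BEYOND IT

Claude

*Autonomous unpublished manuscript*

A periodic signal of unknown shape and period is observed in Gaussian white noise for a time $T$, while its phase is perturbed by a hidden Brownian motion of amplitude $\sigma$. The shape has Sobolev smoothness $\beta\ge2$ and a first Fourier coefficient bounded away from zero, and the period lies in a fixed compact interval. We prove that Pinsker's bound is attainable if and only if $\sigma=o(T^{-2/(2\beta+1)})$. For $\sigma\le T^{-1/(\beta+3/5)}$, a range that passes this threshold by a power of $T$, the minimax risk is asymptotically equal to Pinsker's risk in an explicit Gaussian deconvolution problem. For $\sigma\le T^{-\epsilon}$, with any fixed $\epsilon>0$, it has order $\{\sigma/\log(1+\sigma T^{2/(2\beta+1)})\}^{\beta}$. When $\sigma\le T^{-\epsilon}$, one estimator attains both bounds without knowing $\sigma$ or the Sobolev ball.

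*Key words:* periodic function, unknown period, phase noise, Pinsker's constant, deconvolution, adaptive estimation.

*Mathematics Subject Classification:* 62G05, 62G20, 62M05.

## 1. Introduction

Suppose that we observe

$$dX_t=f(\phi_t)\,dt+dW_t,\qquad \phi_t=\phi_0+t/\theta+\sigma B_t,\qquad 0\le t\le T, \tag{1}$$

where $B$ and $W$ are independent standard Brownian motions. The 1-periodic shape $f$, the period $\theta$, the initial phase $\phi_0$ and the amplitude $\sigma=\sigma_T\ge0$ are unknown. We want to estimate $f$ in $\mathbb L_2([0,1])$.

When $\sigma=0$, the period can be estimated at a parametric rate [12, 4]. Castillo, Lévy-Leduc and Matias [5] showed that plugging such an estimator into Stein's blockwise method [6] gives Pinsker's constant [16] adaptively, for smoothness $\beta\ge2$. In their Remark 5 they ask whether this stability persists when the nuisance parameter enters in a more general way.

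For periodic signals the natural test of that question is a clock that does not keep time. A self-sustained oscillator subject to noise accumulates a Brownian phase error [7], and (1) is the corresponding model. The nuisance is then a whole path, and a longer record does not help to locate the phase at a given instant.

We answer the question for (1), on Sobolev classes with $\beta\ge2$ and first Fourier coefficient $c_1\ge a>0$, the period lying in a compact interval. Everything is governed by

$$x_T=\sigma\,T^{2/(2\beta+1)}.$$

* If $x_T\to0$, the hidden phase costs nothing, even though it may wander over many cycles.
* If $x_T\to x\in(0,\infty)$, the rate $T^{-2\beta/(2\beta+1)}$ survives, but every estimator loses Pinsker's constant. We compute the new constant.
* If $x_T\to\infty$ and $\sigma\le T^{-\epsilon}$ for a fixed $\epsilon>0$, the rate is $(\sigma/\log x_T)^\beta$. We compute the constant when $\sigma\le T^{-1/(\beta+3/5)}$.

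The explanation is as follows. For the shape $2a\cos2\pi u$, the classical linear smoother locates the phase with variance $\delta^2=\sigma/(4\sqrt2\pi a)$. Aligning and averaging the cycles therefore blurs $f$ by a Gaussian kernel of variance $\delta^2$. We show that, in the ranges above, no procedure does better than deconvolving this blur.

The method of [5] cannot be used here. For every $u\in\mathbb R$ and every integer $l\neq0$,

$$\mathbb E\Big|\frac1T\int_0^Te^{2\pi\mathrm i(l\phi_t-ut)}dt\Big|^2\le\frac1{\pi^2l^2\sigma^2T},$$

and $\sigma^2T\to\infty$ at the threshold. So projecting at the true period erases the signal. Nor is the Gaussian description of the blur accurate enough for the low harmonics, which are needed with almost parametric precision. We estimate those by products of local Fourier coefficients, with no alignment, and we align only for the high harmonics.

We know of no earlier minimax result for (1) with $\sigma>0$. Constant periods are also treated in [13, 18], and periods that evolve parametrically in [10]. Reconstruction of a periodic scenery along a random walk is studied in [14]. Dumont and Le Corff [9] prove consistency for regression on a hidden mixing process and leave the rate open.

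The closest statistical work concerns curves with independent random shifts. Bigot and Gadat [3] deconvolve by the shift density, which is given in their model. In ours the blur is produced by the estimation error of the phase. Dou, Fan and Zhou [8] point out the bias of aligning and averaging, and obtain minimax rates for band-limited signals all of whose coefficients have a prescribed, slowly decaying size.

Several tools are borrowed. Our products are a local version of the moment invariants of multi-reference alignment [1]. The van Trees approach to Pinsker's bound is that of [2]. The last lower bound combines comparison with an erasure channel, as in [17], and the complex translation of McBryan and Spencer [15].

Section 2 describes the estimator and states the results. Section 3 contains the proofs.

## 2. Estimation Procedure

### 2.1. Main assumptions

Write $e(u)=e^{2\pi\mathrm iu}$, $c_k=\int_0^1f(u)e(-ku)\,du$ and $\nu=1/\theta$. Fix $0<a\le M$ and $0<\theta_-\le\theta_+$.

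**(F)** For some $\beta\ge2$ and $L>0$, $f$ belongs to the class $\mathcal W(\beta,L)$ of real 1-periodic functions with

$$c_0=0,\qquad c_1\in[a,M],\qquad \sum_{|k|\ge2}|2\pi k|^{2\beta}|c_k|^2\le L .$$

Taking $c_1$ real and positive fixes the origin of the phase. Its lower bound identifies the period.

**(P1)** $\theta\in[\theta_-,\theta_+]$ and $\phi_0\in\mathbb R$.

**(P2)** $0\le\sigma\le T^{-\epsilon}$, where $\epsilon\in(0,1/3]$ is fixed and may be arbitrarily small.

Let $\mathcal R_T(\hat f,\sigma)$ be the supremum of $\mathbb E\|\hat f-f\|^2$ under (F) and (P1). Put $r_T(\sigma)=\inf_{\hat f}\mathcal R_T(\hat f,\sigma)$, where the estimators may use $\sigma$, $\beta$ and $L$. Throughout,

$$\Lambda=\log T,\qquad\eta=\Lambda^{-3},\qquad s=\max(\sigma,T^{-4/9}).$$

### 2.2. The deconvolution benchmark

Set

$$\delta^2=\frac{\sigma}{4\sqrt2\pi a},\qquad \kappa=\frac{\pi}{\sqrt2\,a},\qquad v_k=e^{4\pi^2\delta^2k^2}=e^{\kappa\sigma k^2}. \tag{2}$$

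Pinsker's linear minimax risk for observations $v_k^{-1/2}c_k+T^{-1/2}\xi_k$, $|k|\ge2$, with standard Gaussian noise is

$$R_T(\sigma)=\min_{K>0}\Big\{L(2\pi K)^{-2\beta}+\frac1T\sum_{|k|\ge2}v_k\big(1-|k/K|^\beta\big)_+^2\Big\}. \tag{3}$$

Differentiation shows that the minimizer $K_*$ is unique. With $q_k=(1-|k/K_*|^\beta)_+$, it gives

$$L(2\pi K_*)^{-2\beta}=\frac1T\sum_{|k|\ge2}v_kq_k(1-q_k),\qquad R_T(\sigma)=\frac1T\sum_{|k|\ge2}v_kq_k. \tag{4}$$

**Lemma 1.** *Assume (P2) and let $y=\kappa\sigma K_*^2$. Then $y=O(\Lambda)$, $T^{c}\le K_*\le CT^{1/(2\beta+1)}$ for some $c,C>0$, and*

$$R_T(\sigma)\asymp K_*^{-2\beta}\asymp\Big(\frac{\sigma}{\log(1+x_T)}\Big)^\beta,\qquad K_*^{2\beta+1}e^y\asymp T(1+y)^2,\qquad e^y\le C(1+T\sigma^{\beta+1/2}).$$

*At $\sigma=0$ the ratio is defined by continuity.*

### 2.3. Local Fourier coefficients

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Define a window on $[0,1]$ by

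$$w(u)\propto\sin\chi(u/\eta)\,\cos\chi\big((u-1+\eta)/\eta\big),\qquad\int w=1 .$$

Then $\|w\|^2=1+O(\eta)$ and $\|w^{(m)}\|_\infty\le C_m\eta^{-m}$. Moreover, the translates of $w^2$ by multiples of $1-\eta$ add up to a constant.

Given a trial frequency $\nu_0$ and a length $\ell$, cut a time interval into segments $[t_j,t_{j+1}]$ of length $\ell$. Put

$$w_j(t)=\frac1\ell w\Big(\frac{t-t_j}\ell\Big),\qquad Y_{j,k}=\int w_j(t)\,e(-k\nu_0t)\,dX_t .$$

### 2.4. Preliminary estimators

Consider a grid on $[1/\theta_+,1/\theta_-]$ that contains the endpoints and has mesh at most $T^{-\epsilon}/\Lambda$ and $O(T)$ points. Let $\nu_0$ be its smallest point $u$ with $|T^{-\epsilon}\int_0^{T^\epsilon}e(-ut)\,dX_t|\ge a/2$. Start with $\ell=T^{\epsilon/2}$, and repeat the following step, each time on the next unused interval of length $T\Lambda^{-4}$.

For $p=1,2$, let $m_p$ be the average over $j$ of $Y_{j+p,1}\overline{Y_{j,1}}$. With $F(\mu)=\iint w(u)w(u')e^{\mu(u-u')}du\,du'$ and the principal logarithm, set

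$$\hat\mu=\log\frac{m_2}{m_1},\qquad \hat\nu=\nu_0+\frac{\operatorname{Im}\hat\mu}{2\pi\ell},\qquad \hat\sigma^2=\frac{(-\operatorname{Re}\hat\mu)_+}{2\pi^2\ell},\qquad \hat c_1=\Big|\frac{m_1e^{-\hat\mu}}{F(\hat\mu)}\Big|^{1/2},$$

and $\hat s=\max(\hat\sigma,T^{-4/9})$. Stop if $\hat s\ell\ge1/2$. Otherwise replace $(\nu_0,\ell)$ by $(\hat\nu,2\ell)$.

There are fewer than $\Lambda$ steps, so only the data on $[0,2\eta T]$ are used.

### 2.5. Estimators of the harmonics

On $[2\eta T,T]$ take $\nu_0=\hat\nu$. Let $\ell$ be the smallest number not less than $\Lambda^4\hat s^{-1/2}$ for which $(1-\eta)\hat\nu\ell$ is an integer. Sums over $j$ run over the $n$ segments at distance at least $\sqrt T$ from both ends of the interval, so that $n\ell=T(1+O(\eta))$.

**2.5.1. Low harmonics.** For $2\le k\le K_0=\Lambda^{-4}\hat s^{-1/2}$, put

$$z_k=\frac1{n\,\hat c_1^{\,k}\,\hat\Gamma_k}\sum_jY_{j,k}\prod_{i=1}^k\overline{Y_{j-i,1}},\qquad \hat\Gamma_k=\mathbb E_u\exp\Big(-2\pi^2\hat\sigma^2\sum_{i,i'=1}^k\min(d_i,d_{i'})\Big). \tag{5}$$

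Here $d_i=\ell(i+u_0-u_i)$, and $\mathbb E_u$ integrates over independent variables $u_0,\dots,u_k$ with density $w$.

**2.5.2. High harmonics.** Let $\tau=(2\sqrt2\pi\hat c_1\hat s)^{-1}$ and $D=\lceil\Lambda\tau/\ell\rceil$. Take weights $p_i\propto e^{-|i|\ell/\tau}$ for $1\le|i|\le D$, with sum one. Define $\hat\psi_j$ modulo 1 by

$$Z_j=\sum_{1\le|i|\le D}p_iY_{j+i,1}=|Z_j|\,e(\hat\psi_j).$$

It is essential that segment $j$ itself is left out. Set

$$\hat\delta^2=2\hat\sigma^2\ell\sum_{m\ge1}\Big(\sum_{i\ge m}p_i\Big)^2+\frac{\|w\|^2}{8\pi^2\hat c_1^2\,\ell}\sum_ip_i^2,\qquad \hat v_k=e^{4\pi^2\hat\delta^2k^2}. \tag{6}$$

Define the real number $K_1>0$ by $\hat v_{K_1}=\hat s^{-1/9}$. For $K_0<k\le K_1$, put

$$z_k=\frac{\hat v_k^{1/2}}n\sum_jY_{j,k}\,e(-k\hat\psi_j). \tag{7}$$

### 2.6. Stein's blockwise procedure

Let $k_1=\lceil\Lambda^{10}\rceil$ and $k_{i+1}=\lfloor(1+\eta)k_i\rfloor$. The blocks are the sets $G=\{k_i,\dots,k_{i+1}-1\}$, and we retain those contained in $[1,K_1]$. On a retained block put

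$$\tilde c_k=\Big(1-\frac{(1+\Lambda^{-1})V_G}{\|z\|_G^2}\Big)_+z_k,\qquad V_G=\frac1T\sum_{k\in G}\hat v_k,\qquad\|z\|_G^2=\sum_{k\in G}|z_k|^2 .$$

Put $\tilde c_1=\hat c_1$, $\tilde c_k=z_k$ for $2\le k<k_1$, and $\tilde c_k=0$ for all other $k\ge1$.

The estimator $\tilde f_T$ is the projection of $2\operatorname{Re}\sum_{k\ge1}\tilde c_ke(k\,\cdot)$ onto the $\mathbb L_2$-ball of radius $\Lambda$. It is set to zero if some step is undefined. It depends only on the data, $a$, $\theta_\pm$ and $\epsilon$.

**Theorem 1** (exact risk). *Fix $\beta\ge2$ and $L>0$. Uniformly over $0\le\sigma\le T^{-1/(\beta+3/5)}$,*

$$r_T(\sigma)=(1+o(1))\,R_T(\sigma).$$

*Uniformly over those $\sigma$ that also satisfy (P2), $\mathcal R_T(\tilde f_T,\sigma)=(1+o(1))R_T(\sigma)$.*

**Theorem 2** (rate). *Fix $\beta\ge2$ and $L>0$. Uniformly under (P2), with constants that may depend on $\epsilon$,*

$$r_T(\sigma)\asymp\mathcal R_T(\tilde f_T,\sigma)\asymp\Big(\frac{\sigma}{\log(1+x_T)}\Big)^{\beta}.$$

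*Moreover, if $T^{-1/2}\le\sigma_0\le T^{-\epsilon}$, then for large $T$ and all $\sigma\ge\sigma_0$,*

$$r_T(\sigma)\ge c\,(\sigma_0/\log T)^\beta. \tag{8}$$

To describe the transition, define for $x\ge0$

$$C(x)=\min_{U>0}\Big\{L(2\pi U)^{-2\beta}+2\int_0^Ue^{\kappa xu^2}\big(1-(u/U)^\beta\big)^2du\Big\}.$$

This function is strictly increasing, and $C(0)$ is Pinsker's constant

$$C^*=[L(2\beta+1)]^{\frac1{2\beta+1}}\Big(\frac\beta{\pi(\beta+1)}\Big)^{\frac{2\beta}{2\beta+1}}.$$

**Corollary 3.** *Fix $\beta\ge2$ and $L>0$, and let $\sigma=\sigma_T\ge0$ be arbitrary.*

*(i) If $x_T\to x<\infty$, then $T^{2\beta/(2\beta+1)}r_T(\sigma)\to C(x)$.*

*(ii) If $x_T\to\infty$, then $T^{2\beta/(2\beta+1)}r_T(\sigma)\to\infty$. If in addition $\sigma\le T^{-1/(\beta+3/5)}$, then*

$$r_T(\sigma)\sim L\Big(\frac{\sigma}{4\sqrt2\pi a\,\log(T\sigma^{\beta+1/2})}\Big)^\beta .$$

*(iii) If $\sigma\ge T^{-o(1)}$, for instance if $\sigma>0$ is fixed, then $r_T(\sigma)\ge T^{-o(1)}$.*

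*In particular, Pinsker's bound is attainable if and only if $x_T\to0$.*

**Remark 4.** The number $3/5$ comes from our error bounds. We do not determine the constant for larger $\sigma$. When $\sigma$ decreases more slowly than every power of $T$, we prove only the lower bound in (iii).

## 3. Proofs

Constants depend only on $a,M,\theta_\pm,\beta,L,\epsilon$, and $T$ is large. All bounds are uniform in the parameters and indices.

A quantity is *negligible* if it is $O(T^{-m})$ for every $m$. An event is *overwhelming* if its complement has negligible probability. We write $Y\prec u$, or $Y=O_\prec(u)$, if $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}\le T^{o(1)}u$ for every fixed $q$. By Markov's inequality, this implies $|Y|\le T^{o(1)}u$ on an overwhelming event. Under (P2), every positive power of $s$ absorbs the factor $T^{o(1)}$.

Let $\mathcal F_t$ be the filtration of $(B,W)$. Our bounds are uniform in the initial phase. By the Markov property, a bound on segments after time $t$ therefore also holds conditionally on $\mathcal F_t$.

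### 3.1. Proof of the upper bounds

Put $\psi_t=\phi_t-\nu_0t$ and write

$$Y_{j,k}=c_kA_{j,k}+\rho_{j,k}+\xi_{j,k},\tag{9}$$

where

$$A_{j,k}=\int w_j(t)e(k\psi_t)\,dt,\qquad \xi_{j,k}=\int w_j(t)e(-k\nu_0t)\,dW_t,$$

and $\rho_{j,k}$ is the contribution of the harmonics $l\ne k$. Note that $|A_{j,k}|\le1$ and $|\rho_{j,k}|\le C$.

Let $\mathcal G$ be generated by the values $B_{t_j}$. Given $\mathcal G$, the Brownian bridges and the increments of $W$ on different segments are independent.

**Lemma 2.** *Assume $T^{\epsilon/3}\le\ell\le T$, $k\ge1$ and $k(|\nu-\nu_0|+\sigma)=o(1)$.*

*(a) $\|\rho_{j,k}\|_q\le C_q\,s\,\ell^{-1/2}$ for every $q$.*

*(b) $\mathbb E(\rho_{j,k}\mid\mathcal G)$ is uniformly negligible on $\{|B_{t_{j+1}}-B_{t_j}|\le\ell\}$. This event has probability at least $1-2e^{-\ell/2}$.*

*(c) If $(1-\eta)\nu_0\ell$ is a positive integer, then all the $\xi_{j,k}$ with $k\ge1$ are independent circular Gaussian variables of variance $\|w\|^2/\ell$.*

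**Lemma 3.** *On an overwhelming event in $\mathcal F_{2\eta T}$,*

$$|\hat\nu-\nu|+|\hat\sigma^2-\sigma^2|\le s\,T^{-1/2+o(1)},\qquad|\hat c_1-c_1|\le T^{-1/2+o(1)} .$$

From now on we condition on $\mathcal F_{2\eta T}$ and work on this event. Then $\hat s/s=1+O(T^{-1/20})$. Summing the geometric series in (6) gives

$$\hat\delta^2=(1+O(\eta))\,\frac{\hat\sigma^2+\hat s^2}{8\sqrt2\pi\hat c_1\hat s}.$$

Hence

$$\hat\delta^2\asymp s,\qquad K_1^2\asymp\Lambda/s,\qquad\log\hat v_k\le(1+C\eta)\,\kappa sk^2. \tag{10}$$

**Lemma 4.** *Let $\mathcal H$ be generated by $\mathcal F_{2\eta T}$, the path $B$ and the variables $\xi_{j,1}$. For $2\le k\le K_1$ we can write $z_k=\gamma_k+\zeta_k$, with $\gamma_k$ being $\mathcal H$-measurable, so that:*

*(a) given $\mathcal H$, the $\zeta_k$ are independent centred circular Gaussian variables, and on an overwhelming event their variances are all $(1+O(\eta))\hat v_k/T$;*

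*(b) $\sum_{k}\mathbb E|\gamma_k-c_k|^2\prec T^{-1}+s^{\beta+1/8}$.*

The four lemmas are proved at the end of this subsection. The final projection in the definition of $\tilde f_T$ can only reduce the loss, and it allows us to ignore events of negligible probability.

*One block.* Fix a retained block $G$ and put $S=\|\gamma\|_G^2$ and $V=V_G$. The block has at least $\Lambda^6$ elements, and $\hat v_k$ varies on it by a factor $1+O(\Lambda^{-2})$. By Lemma 4(a) and Gaussian concentration, on an overwhelming event,

$$\big|\|\zeta\|_G^2-V\big|\le C\Lambda^{-2}V,\qquad|\langle\gamma,\zeta\rangle_G|\le C\Lambda^{-2}\sqrt{SV}.$$

Thus $\|\alpha\gamma+\alpha'\zeta\|_G^2=(1+O(\Lambda^{-2}))(\alpha^2S+\alpha'^2V)$ for all real $\alpha,\alpha'$.

Let $\hat\lambda$ be the weight used on $G$. If $S\le V/(2\Lambda)$, then $\hat\lambda=0$ and $\|\tilde c-\gamma\|_G^2=S\le(1+\Lambda^{-1})SV/(S+V)$. Otherwise we use

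$$\Big|\hat\lambda-\frac S{S+V}\Big|\le\frac{CV}{\Lambda(S+V)},\qquad(1-\hat\lambda)^2S+\hat\lambda^2V=\frac{SV}{S+V}+\Big(\hat\lambda-\frac S{S+V}\Big)^2(S+V).$$

In both cases,

$$\|\tilde c-\gamma\|_G^2\le(1+C\Lambda^{-1})\frac{SV}{S+V}=(1+C\Lambda^{-1})\min_\lambda\{(1-\lambda)^2S+\lambda^2V\}.$$

*Summation.* The indices $k<k_1$ contribute $O_\prec(T^{-1}+s^{\beta+1/8})$ to the risk. Take any weights $\lambda_G\in[0,1]$ that vanish on the discarded blocks. Two applications of the triangle inequality and Lemma 4(b) give

$$\big(\mathbb E\|\tilde f_T-f\|^2\big)^{1/2}\le(1+o(1))\Big(2\sum_G\sum_{k\in G}\Big[(1-\lambda_G)^2|c_k|^2+\frac{\lambda_G^2\hat v_k}T\Big]\Big)^{1/2}+T^{o(1)}\big(T^{-1}+s^{\beta+1/8}\big)^{1/2}.$$

By Lemma 1, $K_*^2\le C\Lambda/s$ and $K_*\le CT^{1/(2\beta+1)}$. So the last term is $o(R_T^{1/2})$.

We also have $\hat v_k\le(1+o(1))v_k$ for all real $k\in[0,K_*]$. If $s=\sigma$, this follows from (10) and $y=O(\Lambda)$. If $s>\sigma$, it holds because $sK_*^2\le CT^{2/5-4/9}\to0$.

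Choose $K'=\min(K_*,K_1)$ and $\lambda_G=(1-(\max G/K')^\beta)_+$. For $k\in G$ we have $\lambda_G\le q_k$ and $1-\lambda_G\le(1+\eta)^\beta(k/K')^\beta$. Therefore

$$\mathbb E\|\tilde f_T-f\|^2\le(1+o(1))\Big\{L(2\pi K')^{-2\beta}+\frac1T\sum_{|k|\ge2}v_kq_k^2\Big\}.$$

By (10), $K'\ge cK_*$, so the right-hand side is $O(R_T)$. This is the upper bound in Theorem 2.

If $\sigma\le T^{-1/(\beta+3/5)}$, Lemma 1 gives $\hat v_{K_*}\le Cs^{-1/10}<\hat s^{-1/9}$. Then $K'=K_*$, and the right-hand side is $(1+o(1))R_T$. Since $\epsilon$ can be chosen below $1/(\beta+3/5)$, this proves the upper bounds in Theorem 1. ∎

**3.1.1. Proof of Lemma 1.** If $K_*\ge3$, keeping only the term $k=\lfloor K_*\rfloor-1$ in the first identity of (4) gives $v_k\le CT$. Hence $y=O(\Lambda)$. If $K_*\le T^{\epsilon/2}$, the $v_k$ with $k\le K_*$ are bounded, and the same identity gives $K_*^{2\beta+1}\ge cT$. Thus $K_*\ge T^c$ in all cases.

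It follows that $K_*/(1+y)\to\infty$, so the sums in (4) are equivalent to integrals:

$$\frac{LT}{(2\pi K_*)^{2\beta}}\sim2K_*\int_0^1e^{yu^2}u^\beta(1-u^\beta)\,du,\qquad TR_T\sim2K_*\int_0^1e^{yu^2}(1-u^\beta)\,du. \tag{11}$$

Both integrals have order $e^y/(1+y)^2$, and their ratio tends to 1 as $y\to\infty$. This gives $R_T\asymp K_*^{-2\beta}$ and $K_*^{2\beta+1}e^y\asymp T(1+y)^2$. Multiplying the latter by $\sigma^{\beta+1/2}$ yields

$$\frac{y^{\beta+1/2}e^y}{(1+y)^2}\asymp T\sigma^{\beta+1/2}=x_T^{\beta+1/2}. \tag{12}$$

Hence $y\asymp\log(1+x_T)$. The bound on $e^y$ follows because $\beta+1/2\ge2$. ∎

**3.1.2. Proof of Lemma 2.** For $l\ne k$, put $N_t=e(l\phi_t-k\nu_0t)$. Then $\rho_{j,k}=\sum_{l\ne k}c_l\int w_jN\,dt$, and $\sum_l|l||c_l|\le C$ by (F).

(a) Itô's formula gives $dN=\mu N\,dt+2\pi\mathrm il\sigma N\,dB$, where $\mu=2\pi\mathrm i(l\nu-k\nu_0)-2\pi^2l^2\sigma^2$ satisfies $|\mu|\ge\pi\nu$. For smooth $g$ supported in the segment,

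$$\mu\int gN\,dt=-\int g'N\,dt-2\pi\mathrm il\sigma\int gN\,dB .$$

Apply this $m$ times, starting from $g=w_j$. We obtain a term bounded by $C_m(\eta\ell)^{-m}$ and a stochastic integral whose bracket is at most $C_ml^2\sigma^2/\ell$. Take $m$ large, use the Burkholder–Davis–Gundy inequality, and sum over $l$.

(b) Put $b=B_{t_{j+1}}-B_{t_j}$. By the law of the Brownian bridge, the conditional expectation of $\int w_jN\,dt$ has modulus

$$\Big|\int_0^1w(u)e^{-\lambda u(1-u)}e(\Omega u)\,du\Big|,\qquad\lambda=2\pi^2l^2\sigma^2\ell,$$

where $\Omega=(l-k)(\nu\ell+\sigma b)+k((\nu-\nu_0)\ell+\sigma b)$. If $|b|\le\ell$, then $|\Omega|\ge\nu\ell/2$.

The $m$th derivative of $e^{-\lambda u(1-u)}$ is at most $C_m(u(1-u))^{-m}$, uniformly in $\lambda\ge0$. Also, $w$ vanishes to infinite order at $0$ and $1$. So the $m$th derivative of their product is $O(\eta^{-m})$. Integrating by parts $m$ times gives the bound $C_m(\eta\ell)^{-m}$, uniformly in $l$.

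(c) The partition property of $w^2$ gives $\int w^2(u)e(m\nu_0\ell u)\,du=0$ for every integer $m\ne0$. Apply this with $m=k\pm k'$. ∎

**3.1.3. Proof of Lemma 3.** We have $\sup_{t\le T^\epsilon}\sigma|B_t|\prec T^{-\epsilon/2}$, and $f$ is Lipschitz. So, on an overwhelming event and uniformly over the grid, the initial statistic equals

$$\sum_lc_l\,e(l\phi_0)\,T^{-\epsilon}\int_0^{T^\epsilon}e((l\nu-u)t)\,dt+o(1).$$

This is $o(1)$ for $u\le\nu-\Lambda T^{-\epsilon}$. Its modulus is at least $a-o(1)$ at the grid point nearest to $\nu$. Hence $|\nu_0-\nu|\le\Lambda T^{-\epsilon}$.

Suppose that a step starts with

$$|\nu-\nu_0|\ell\le\Lambda^{-1},\qquad s\ell\le2, \tag{13}$$

as the first one does. Then $\mu=\ell(2\pi\mathrm i(\nu-\nu_0)-2\pi^2\sigma^2)$ is $o(1)$. By conditional independence given $\mathcal G$ and Lemma 2(b), up to negligible terms,

$$\mathbb E\big(Y_{j+p,1}\overline{Y_{j,1}}\mid\mathcal F_{t_j}\big)=c_1^2\,\mathbb E\big(A_{j+p,1}\overline{A_{j,1}}\mid\mathcal F_{t_j}\big)=c_1^2e^{p\mu}F(\mu).$$

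By (9) and Lemma 2(a), each product differs from a constant by $O_\prec(\sigma\ell^{1/2}+\ell^{-1/2})=O_\prec(\ell^{-1/2})$. Split the indices $j$ into three residue classes. In each class the centred products are martingale differences, so Burkholder's inequality gives

$$m_p-c_1^2e^{p\mu}F(\mu)\prec T^{-1/2}.$$

Thus, on an overwhelming event, $\hat\mu-\mu$ and $\hat c_1-c_1$ are at most $T^{-1/2+o(1)}$ in modulus. The errors on $\nu$ and $\sigma^2$ are at most $T^{-1/2+o(1)}/\ell$.

Since $\ell\le2T^{4/9}$, it follows that $\hat s^2\ell^2=s^2\ell^2+o(1)$. If the procedure continues, (13) therefore holds at the next step. If it stops, then $s\ell\ge1/3$, which gives the stated bounds. ∎

**3.1.4. Proof of Lemma 4.** Define $\zeta_k$ by replacing the factor $Y_{j,k}$ with $\xi_{j,k}$ in (5) or (7), and put $\gamma_k=z_k-\zeta_k$. All the other factors are $\mathcal H$-measurable. Lemma 2(c) then gives the measurability, independence and normality statements. Lemma 2 applies to all $k\le K_1$, since $K_1s\to0$.

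*Low harmonics.* For $k\le K_0$ we have $k\ell s\le C$ and $k/\ell\le\Lambda^{-8}$. Put

$$P_{j,k}=\prod_{i=1}^k\frac{\overline{Y_{j-i,1}}}{c_1},\qquad N_k=\frac{(c_1/\hat c_1)^k}{\hat\Gamma_k},\qquad U_j=(c_kA_{j,k}+\rho_{j,k})P_{j,k},$$

so that $\gamma_k=N_kn^{-1}\sum_jU_j$. Since $\sum_id_i\le2k^2\ell$ and $\sum_{i,i'}\min(d_i,d_{i'})\le2k^3\ell$, we have $N_k=1+O(\Lambda^{-8})$.

Given $\mathcal G$, the $k+1$ factors of $U_j$ are independent. By Lemma 2(b), each $\rho$ can be deleted from their conditional means, and each $\xi$ has mean zero. The exceptional event in that lemma contributes at most $C^ke^{-\ell/2}$, which is negligible. Hence, up to negligible terms,

$$\mathbb E(U_j\mid\mathcal F_{t_{j-k}})=c_k\Gamma_k,\qquad\mathbb E(A_{j,k}P_{j,k})=\Gamma_k,$$

where

$$\Gamma_k=\mathbb E\Big(A_{j,k}\prod_{i=1}^k\overline{A_{j-i,1}}\Big)=\mathbb E_u\exp\Big(2\pi\mathrm i(\nu-\hat\nu)\sum_id_i-2\pi^2\sigma^2\sum_{i,i'}\min(d_i,d_{i'})\Big).$$

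The starting phase cancels in this product. Compare the last integrand with that of $\hat\Gamma_k$. By Lemma 3, the exponents differ by $O_\prec(k^3\ell sT^{-1/2})=O_\prec(k^2T^{-1/2})$, which is $o(1)$. Therefore

$$|N_k\Gamma_k-1|\prec k^2T^{-1/2}. \tag{14}$$

Next, Lemma 2(a) and $s^2\ell\le1$ give $\mathbb E(|Y_{j,1}|^2\mid\mathcal F_{t_j})\le c_1^2(1+C/\ell)$. So $\mathbb E|P_{j,k}|^2\le1+Ck/\ell$. Also,

$$|1-\Gamma_k|\le C(k^3\ell s^2+k^2\ell|\nu-\hat\nu|)\le Ck/\ell .$$

Expanding the square yields $\mathbb E|A_{j,k}P_{j,k}-1|^2\le Ck/\ell$. With Lemma 2(a), we obtain

$$\mathbb E|U_j-c_k|^2\le C(k|c_k|^2+s^2)/\ell .$$

Split the indices $j$ into $k+1$ residue classes. In each class the conditionally centred $U_j$ are orthogonal. Thus

$$\mathbb E\Big|\frac1n\sum_jU_j-c_k\Gamma_k\Big|^2\le\frac{C(k^2|c_k|^2+ks^2)}T .$$

Together with (14), $\sum k^4|c_k|^2\le C$ and $K_0s\le1$, this gives $\sum_{k\le K_0}\mathbb E|\gamma_k-c_k|^2\prec T^{-1}$.

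The conditional variance of $\zeta_k$ is $N_k^2\|w\|^2(n^2\ell)^{-1}\sum_j|P_{j,k}|^2$. To evaluate it, write

$$Y_{j,1}/c_1=e(\psi_{t_j})\big(1+\tilde\xi_j+O_\prec(s^{3/4})\big),\qquad\tilde\xi_j=e(-\psi_{t_j})\,\xi_{j,1}/c_1 .$$

The $\tilde\xi_j$ are independent circular Gaussian variables of variance $O(1/\ell)$, and they are independent of $B$. On an overwhelming event, for all $j$ and $k\le K_0$,

$$\big|\log|P_{j,k}|\big|\le\Big|\sum_{i=1}^k\operatorname{Re}\tilde\xi_{j-i}\Big|+C\sum_{i=1}^k|\tilde\xi_{j-i}|^2+s^{1/5}\le C\Lambda\sqrt{k/\ell}+C\Lambda^2k/\ell+s^{1/5}=O(\eta).$$

Since $\hat v_k=1+O(\Lambda^{-8})$ in this range, (a) follows for $k\le K_0$.

*High harmonics.* Here the conditional variance of $\zeta_k$ is exactly $\hat v_k\|w\|^2/(n\ell)$, which proves (a). We shall use $k\prec s^{-1/2}$, $\ell\prec s^{-1/2}$, $D\prec s^{-1/2}$ and $\tau\asymp1/s$.

On segment $j+i$ with $|i|\le D$,

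$$\psi_t-\psi_{t_j}=\sigma(B_{t_{j+i}}-B_{t_j})+O_\prec(s^{3/4}),$$

and the first term is $O_\prec(s^{1/2})$. Also $\sum_ip_i\tilde\xi_{j+i}\prec s^{1/2}$. A Taylor expansion in (9) gives

$$\frac{Z_je(-\psi_{t_j})}{c_1}=1+2\pi\mathrm i\sigma\sum_ip_i(B_{t_{j+i}}-B_{t_j})+\frac{e(-\psi_{t_j})}{c_1}\sum_ip_i\xi_{j+i,1}+O_\prec(s^{3/4}).$$

Both sums on the right are $O_\prec(s^{1/2})$ with their prefactors. Taking arguments, we get $\hat\psi_j=\psi_{t_j}+\Delta_j+O_\prec(s^{3/4})$ modulo 1, where

$$\Delta_j=\sigma\sum_ip_i(B_{t_{j+i}}-B_{t_j})+\frac1{2\pi c_1}\operatorname{Im}\Big(e(-\psi_{t_j})\sum_ip_i\xi_{j+i,1}\Big).$$

By circular symmetry, the law of the second term given $B$ does not depend on $B$. So $\Delta_j$ is a centred Gaussian variable, and $\Delta_j$ and $\Delta_{j'}$ are independent when $|j-j'|>2D$. The variance $\delta_0^2$ of $\Delta_j$ is (6) with $(\sigma,c_1)$ in place of $(\hat\sigma,\hat c_1)$. Lemma 3 therefore gives

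$$k^2|\delta_0^2-\hat\delta^2|\prec T^{-1/2}/s\le s^{1/8}.$$

Now $A_{j,k}e(-k\hat\psi_j)=e(-k\Delta_j)+O_\prec(s^{1/4})$, and $D/n\prec1/(sT)\le s^{5/4}$. Hence

$$\mathbb E\Big|\frac1n\sum_jA_{j,k}e(-k\hat\psi_j)-\hat v_k^{-1/2}\Big|^2\prec s^{1/4}. \tag{15}$$

It remains to bound the contribution of $\rho_{j,k}$. Suppose that $|j-j'|>D$. Given $\mathcal G$, the variable $\rho_{j,k}$ is independent of $(\hat\psi_j,\hat\psi_{j'},\rho_{j',k})$, because none of these uses segment $j$. By Lemma 2(b), the corresponding cross terms below are negligible. Lemma 2(a) bounds the others, so

$$\mathbb E\Big|\frac1n\sum_j\rho_{j,k}e(-k\hat\psi_j)\Big|^2\le\frac{CDs^2}{n\ell}\prec\frac{s^{3/2}}T. \tag{16}$$

Multiply (15) by $|c_k|^2\hat v_k$ and (16) by $\hat v_k$, and sum over $K_0<k\le K_1$. Since $\hat v_k\le Cs^{-1/9}$ and $\sum_{k>K_0}|c_k|^2\prec s^\beta$, the total is $O_\prec(s^{\beta+1/8}+T^{-1})$. ∎

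### 3.2. Proof of the lower bound in Theorem 1

Fix $\theta$, take $\phi_0=0$, and let $f^\circ(u)=2a\cos2\pi u$. The density of $X$ with respect to Wiener measure is

$$\mathbb E_B\exp\Big(\int f(\phi_t)\,dX_t-\frac12\int f^2(\phi_t)\,dt\Big).$$

It is positive and smooth in each Fourier coefficient. Differentiating it shows that the Fisher informations for $\operatorname{Re}c_k$ and $\operatorname{Im}c_k$ add up to $4I_k$, where

$$I_k=\mathbb E\Big|\mathbb E\Big(\int_0^Te(k\phi_t)\,dW_t\,\Big|\,X\Big)\Big|^2\le T .$$

**Lemma 5.** *Let $T^{-4/9}\le\sigma\le T^{-\epsilon}$ and $f=f^\circ+g$, with $\|g\|_\infty\prec\sigma^{3/4}$. If $k\ge2$ and $k\prec\sigma^{-1/2}$, then*

$$I_k\le T\,(v_k^{-1}+\sigma^{1/7}).$$

We first deduce the lower bound. For $2\le|k|<K_*$, put $\vartheta_k=T^{-1}v_k(|K_*/k|^\beta-1)$. By (4), $\sum|2\pi k|^{2\beta}\vartheta_k=L$.

Fix a small $\alpha>0$. Let $\varepsilon_k,\varepsilon_k'$ be independent variables with a common smooth, compactly supported density, with second moment 1 and Fisher information at most $1+\alpha$. Consider the prior $f=f^\circ+g$, where the coefficients of $g$ at positive indices are

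$$c_k=\sqrt{(1-\alpha)\vartheta_k/2}\;(\varepsilon_k+\mathrm i\varepsilon_k'),\qquad K_*/\Lambda\le k<K_*,$$

and zero otherwise.

Lemma 1 gives $\max_kk^{2\beta}\vartheta_k\le C\Lambda^2/K_*$. By Hoeffding's inequality, $f\in\mathcal W(\beta,L)$ with overwhelming prior probability. Estimators may be projected onto the bounded closed convex set $\mathcal W(\beta,L)$, and the prior has bounded support. So $r_T$ is at least the Bayes risk, up to a negligible term.

We claim that $I_k\le(1+o(1))T/v_k$ on the support of the prior, for all the indices involved. If $x_T\le1/\Lambda$, this follows from $I_k\le T$ and $y\to0$. If $x_T>1/\Lambda$, then $\sigma\ge T^{-4/9}$ and $K_*=\sigma^{-1/2}T^{o(1)}$, with a two-sided error. By the Cauchy–Schwarz inequality,

$$\|g\|_\infty\le C_\alpha(K_*/\Lambda)^{1/2-\beta}\prec\sigma^{3/4}.$$

Lemma 5 applies, and it proves the claim because $v_k\le e^y\le C\sigma^{-1/10}$.

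The van Trees inequality [11] bounds the Bayes quadratic risk of a real parameter below by the reciprocal of the sum of its mean Fisher information and the information of its prior. Apply it to $\operatorname{Re}c_k$ and to $\operatorname{Im}c_k$, conditionally on the other coordinates, and use the convexity of $1/u$. For any estimator,

$$\mathbb E|\hat c_k-c_k|^2\ge\Big(\mathbb EI_k+\frac{1+\alpha}{(1-\alpha)\vartheta_k}\Big)^{-1}\ge(1-2\alpha-o(1))\frac{v_kq_k}T .$$

The omitted indices $|k|<K_*/\Lambda$ contribute $O(K_*/(\Lambda T))=o(R_T)$ to (4). Summing over $k$ and letting $\alpha\to0$ gives $r_T\ge(1-o(1))R_T$. ∎

**3.2.1. Proof of Lemma 5.** Let $m=\lceil\sigma^{-7/6}\rceil$ and $H=m\theta$. Revealing the values $B_{jH}$ can only increase $I_k$. Given these values, the intervals $[jH,(j+1)H]$ are independent, and the stochastic integral over each of them is centred. Their contributions to $I_k$ therefore add up. The last, incomplete interval contributes at most $H\le\sigma T$.

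It suffices to treat $[0,H]$ with an arbitrary known $\phi_0$. Put $V=\int_0^He(k\phi_t)\,dW_t$, and let $\mathcal O$ be generated by $X$ and $B_H$. We shall prove that

$$\|\mathbb E(V\mid\mathcal O)\|_2^2\le H\big(v_k^{-1}+T^{o(1)}\sigma^{1/6}\big). \tag{17}$$

*Linearization.* Put $\bar\phi_t=\phi_0+\nu t$ and $b_i=\sigma B_{i\theta}$. Let $b(t)=b_i$ on the cycle $[i\theta,(i+1)\theta)$. Let $P$ be the law of $(B,X)$, and let $Q$ be its law when the drift $f(\phi_t)$ is replaced by

$$f^\circ(\bar\phi_t)+(f^\circ)'(\bar\phi_t)\,b(t).$$

The difference $d_t$ of the two drifts satisfies $\|d_t\|_2\le\|g\|_\infty+C\sigma+C\sigma^2H\prec\sigma^{3/4}$. Thus $\int_0^H\mathbb Ed_t^2\,dt\prec\sigma^{1/3}$. Girsanov's formula and Pinsker's inequality give $\mathrm{TV}(P,Q)\prec\sigma^{1/6}$.

Define the following function of $(B,X)$:

$$\tilde V=\sum_{i=0}^{m-1}e(kb_i)\chi_i,\qquad\chi_i=\int_{i\theta}^{(i+1)\theta}e(k\bar\phi_t)\,dX_t .$$

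Since $k\ge2$, the linearized drift contributes nothing to $\chi_i$. Consequently,

$$\mathbb E_P|\tilde V-V|^2\le CHk^2\sigma^2+2H\int_0^H\mathbb Ed_t^2\,dt\prec H\sigma^{1/3}.$$

Let $\Pi$ be the projection of $\mathbb C$ onto the disc of radius $\Lambda\sqrt H$. Given $B$, the variable $V$ under $P$ and the variable $\tilde V$ under $Q$ are centred Gaussian of variance $H$. So $\|V-\Pi\tilde V\|_{L_2(P)}\prec\sigma^{1/6}\sqrt H$, and $\|\tilde V-\Pi\tilde V\|_{L_2(Q)}$ is negligible.

Under either law,

$$\|\mathbb E(\Pi\tilde V\mid\mathcal O)\|_2^2=\sup_h\mathbb E\big(2\operatorname{Re}(\bar h\,\Pi\tilde V)-|h|^2\big),$$

where $h$ ranges over $\mathcal O$-measurable variables with $|h|\le\Lambda\sqrt H$. Changing $P$ to $Q$ alters this quantity by at most $C\Lambda^2H\,\mathrm{TV}(P,Q)$. It therefore suffices to prove (17) for $\tilde V$ under $Q$.

*The linear model.* Put $J=\|(f^\circ)'\|^2=8\pi^2a^2$. Under $Q$, the conditional law of $(b_1,\dots,b_{m-1})$ given $\mathcal O$ is Gaussian, with precision form

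$$\mathcal E(h)=\frac1{\sigma^2\theta}\sum_i(h_{i+1}-h_i)^2+J\theta\sum_ih_i^2,\qquad h_0=h_m=0 .$$

Its mean depends only on $b_m$ and on the integrals of $(f^\circ)'(\bar\phi_t)\,dX_t$ over the cycles. The $\chi_i$ are observed, are independent of these quantities, and are independent centred variables of variance $\theta$. Hence

$$\|\mathbb E_Q(\tilde V\mid\mathcal O)\|_2^2=\theta\sum_{i=0}^{m-1}\exp\big(-4\pi^2k^2\operatorname{Var}_Q(b_i\mid\mathcal O)\big).$$

For every nonzero $h$, we have $\operatorname{Var}_Q(b_i\mid\mathcal O)\ge h_i^2/\mathcal E(h)$. Put $\tau_0=1/(\sigma\sqrt J)$. If $i\theta$ is at distance at least $\Lambda\tau_0$ from $0$ and $H$, choose $h_j=(e^{-|j-i|\theta/\tau_0}-1/T)_+$. Then

$$\mathcal E(h)\le(1+C\sigma)\Big(\frac1{\sigma^2\tau_0}+J\tau_0\Big)=\frac{1+C\sigma}{\delta^2}.$$

The conditional variance is therefore at least $(1-C\sigma)\delta^2$, and the $i$th term of the sum is at most $v_k^{-1}+C\sigma$. The remaining indices form a fraction $O(\Lambda\tau_0/H)\prec\sigma^{1/6}$ of the total. This proves (17) and the lemma. ∎

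### 3.3. Proof of the lower bounds in Theorem 2

For $\sigma\le T^{-1/(\beta+3/5)}$, the lower bound follows from Theorem 1 and Lemma 1. For larger $\sigma$ satisfying (P2), we have $\log(1+x_T)\asymp\Lambda$. So it is enough to prove (8).

Fix $\theta$ and $\phi_0=0$. Let $K=\lceil C_0(\Lambda/\sigma_0)^{1/2}\rceil$, with $C_0$ to be chosen, and define $b>0$ by $2b^2(2\pi K)^{2\beta}=L$. The two shapes

$$f_\alpha(u)=f^\circ(u)+2b\cos2\pi(Ku+\alpha),\qquad\alpha\in\{0,1/2\},$$

belong to $\mathcal W(\beta,L)$ and are at squared distance $8b^2\asymp(\sigma_0/\Lambda)^\beta$. By Le Cam's two-point bound, it suffices to show that the total variation distance between the two laws of $X$ tends to zero.

*Step 1: the harmonic $K$ is rarely seen.* It can only help the statistician to observe separately

$$dX'=f^\circ(\phi_t)\,dt+\frac{dW'}{\sqrt2},\qquad dX''=2b\cos2\pi(K\phi_t+\alpha)\,dt+\frac{dW''}{\sqrt2},$$

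where $W'$ and $W''$ are independent Brownian motions. Extend the observation interval to a whole number of cells of length $1/\sigma_0$.

Given $\phi$, let $\varrho$ be the density of the increments of $X''$ on one cell with respect to their law $Q_0$ under pure noise. Under $Q_0$, $\log\varrho$ has law $\mathcal N(-\Sigma/2,\Sigma)$, with $\Sigma\le8b^2/\sigma_0\le C\sigma_0$. Put $p=\sigma_0^{1/4}$. Then

$$\mathbb E_{Q_0}(1-p-\varrho)_+\le\exp(-c\sigma_0^{-1/2}),$$

which is negligible. The left-hand side also bounds the total variation distance between $\varrho\,Q_0$ and $(1-p)Q_0+pQ_1$, where $Q_1$ has density proportional to $(\varrho-1+p)_+$. The law $Q_1$ depends only on the path of $K\phi_t+\alpha$ modulo 1 on the cell.

Mark each cell with probability $p$, independently of everything else. Up to a negligible error, the data can be simulated, without knowing $\alpha$, from $X'$, the marks, and the paths of $K\phi_t+\alpha$ modulo 1 on the marked cells.

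*Step 2: one variable per cluster.* Join two marked cells when at most one cell lies between them, and call the connected components clusters. Put $m=\lceil8/\epsilon\rceil$. The probability that some cluster contains at least $m$ marked cells is at most $T(2p)^m\to0$. The first and last cells are unmarked with probability tending to one. Fix a configuration with these properties.

For the $i$th cluster, let $h_i$ equal 1 on its convex hull, decrease linearly to 0 across the two adjacent cells, and vanish elsewhere. The supports $S_i$ have disjoint interiors and length at most $(2m+2)/\sigma_0$, and $\int(h_i')^2=2\sigma_0$. Put

$$u_i=\frac\sigma{2\sigma_0}\int h_i'\,dB,\qquad\phi^\perp=\phi-\sum_iu_ih_i .$$

The $u_i$ are independent $\mathcal N(0,\sigma^2/(2\sigma_0))$ variables, independent of $\phi^\perp$. On the $i$th cluster, $K\phi_t+\alpha=K\phi_t^\perp+Ku_i+\alpha$.

We may therefore assume that the observation consists of $(X',\phi^\perp)$ and the numbers $Ku_i+\alpha$ modulo 1. The law of $(X',\phi^\perp)$ does not depend on $\alpha$. Given this pair, the $u_i$ are independent, with densities

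$$\pi_i(u)\propto\exp\Big(-\frac{\sigma_0u^2}{\sigma^2}+2\int_{S_i}f^\circ(\phi^\perp_t+uh_i)\,dX'_t-\int_{S_i}f^\circ(\phi_t^\perp+uh_i)^2dt\Big).$$

It remains to show that the $Ku_i$ are conditionally almost uniform modulo 1.

*Step 3: complex translation.* Expand the stochastic integral in powers of $u$. For fixed $T$, the coefficient of $u^j$ has $L_2$-norm $O((2\pi)^j/j!)$. So $\pi_i$ extends almost surely to an entire function.

For real $\omega$ with $|\omega|\le1$, put $d_t=f^\circ(\phi_t+\mathrm i\omega h_i(t))-f^\circ(\phi_t)$. Then

$$\frac{|\pi_i(u_i+\mathrm i\omega)|}{\pi_i(u_i)}=\exp\Big(\frac{\sigma_0\omega^2}{\sigma^2}+\sqrt2\int\operatorname{Re}d_t\,dW_t'-\int(\operatorname{Re}d_t)^2dt+\int(\operatorname{Im}d_t)^2dt\Big).$$

Given $\phi$, the exponential of the two middle terms has mean one. Moreover, $|\operatorname{Im}d_t|\le C|\omega|\mathbf 1_{S_i}(t)$ and $\sigma\ge\sigma_0$. Since $\pi_i$ is the conditional density of $u_i$, we obtain

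$$\mathbb E\int_{\mathbb R}|\pi_i(u+\mathrm i\omega)|\,du=\mathbb E\,\frac{|\pi_i(u_i+\mathrm i\omega)|}{\pi_i(u_i)}\le\exp(C_1\omega^2/\sigma_0), \tag{18}$$

where $C_1$ depends only on $a$ and $\epsilon$.

By Fubini's theorem, $|\pi_i|$ is almost surely integrable over the strip $|\operatorname{Im}u|\le1$. This justifies moving the contour of integration inside the strip. For an integer $q\ne0$, move it to height $\omega=\operatorname{sign}(q)\sqrt{\sigma_0\Lambda}$. Since $K|\omega|\ge C_0\Lambda$, (18) gives

$$\mathbb E\Big|\int e(qKu)\,\pi_i(u)\,du\Big|\le T^{\,C_1-2\pi C_0|q|}.$$

The total variation distance between a law on the circle and the uniform law is at most the sum of the moduli of its nonconstant Fourier coefficients. Sum the last bound over $q\ne0$ and over the at most $T$ clusters, and take $C_0=C_1+1$. The total tends to zero.

Under both values of $\alpha$, the observation is thus within $o(1)$ of the same law, in which the numbers $Ku_i+\alpha$ modulo 1 are replaced by independent uniform variables. This proves (8). ∎

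### 3.4. Proof of Corollary 3

If $x_T\to x<\infty$, Theorem 1 applies. The first relation in (11) shows that $K_*T^{-1/(2\beta+1)}$ converges to the unique solution $U$ of

$$2(2\pi)^{2\beta}\int_0^Ue^{\kappa xu^2}u^\beta(U^\beta-u^\beta)\,du=L .$$

This is the stationarity equation for the minimum defining $C(x)$. The second relation in (11) then gives (i).

If $x_T\to\infty$ under (P2), then (12) gives $y\sim\log(T\sigma^{\beta+1/2})$. By (11), $R_T\sim L(2\pi K_*)^{-2\beta}=L(\delta^2/y)^\beta$. With Theorem 1, this is the equivalent stated in (ii).

For the divergence in (ii), choose $\epsilon<2/(2\beta+1)$. Use the first part of Theorem 2 when $\sigma\le T^{-\epsilon}$, and (8) with $\sigma_0=T^{-\epsilon}$ otherwise. Finally, (iii) follows from (8) with $\sigma_0=T^{-\epsilon}$ and $\epsilon$ arbitrarily small. ∎

## References

[1] A. S. Bandeira, J. Niles-Weed, and P. Rigollet, *Optimal rates of estimation for multi-reference alignment*, Math. Stat. Learn., 2 (2019), 25–75.

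[2] E. Belitser and B. Levit, *On minimax filtering over ellipsoids*, Math. Methods Statist., 4 (1995), 259–273.

[3] J. Bigot and S. Gadat, *A deconvolution approach to estimation of a common shape in a shifted curves model*, Ann. Statist., 38 (2010), 2422–2464.

[4] I. Castillo, *Semi-parametric second-order efficient estimation of the period of a signal*, Bernoulli, 13 (2007), 910–932.

[5] I. Castillo, C. Lévy-Leduc, and C. Matias, *Exact adaptive estimation of the shape of a periodic function with unknown period corrupted by white noise*, Math. Methods Statist., 15 (2006), 146–175.

[6] L. Cavalier and A. B. Tsybakov, *Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation*, Math. Methods Statist., 10 (2001), 247–282.

[7] A. Demir, A. Mehrotra, and J. Roychowdhury, *Phase noise in oscillators: a unifying theory and numerical methods for characterization*, IEEE Trans. Circuits Syst. I, 47 (2000), 655–674.

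[8] Z. Dou, Z. Fan, and H. Zhou, *Rates of estimation for high-dimensional multi-reference alignment*, arXiv:2205.01847.

[9] T. Dumont and S. Le Corff, *Nonparametric regression on hidden Φ-mixing variables: identifiability and consistency of a pseudo-likelihood based estimation procedure*, Bernoulli, 23 (2017), 990–1021.

[10] M. G. Genton and P. Hall, *Statistical inference for evolving periodic functions*, J. Roy. Statist. Soc. Ser. B, 69 (2007), 643–657.

[11] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli, 1 (1995), 59–79.

[12] G. K. Golubev, *Estimating the period of a signal of unknown shape corrupted by white noise*, Problems Inform. Transmission, 24 (1988), 288–299.

[13] P. Hall, J. Reimann, and J. Rice, *Nonparametric estimation of a periodic function*, Biometrika, 87 (2000), 545–557.

[14] H. Matzinger and J. Lember, *Reconstruction of periodic sceneries seen along a random walk*, Stochastic Process. Appl., 116 (2006), 1584–1599.

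[15] O. A. McBryan and T. Spencer, *On the decay of correlations in SO(n)-symmetric ferromagnets*, Comm. Math. Phys., 53 (1977), 299–302.

[16] M. S. Pinsker, *Optimal filtration of square-integrable signals in Gaussian noise*, Problems Inform. Transmission, 16 (1980), 120–133.

[17] Y. Polyanskiy and Y. Wu, *Strong data-processing inequalities for channels and Bayesian networks*, in: Convexity and Concentration, Springer, 2017, 211–249.

[18] P. Serra, *A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation*, arXiv:2611.00821, 2026.
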